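# How Nearly Perfect Can Coverage Be for Cox-MLP? Lower Bounds and the Tail Split That Attains Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Teng, Tan and Yuan (2021) construct bands for survival times under a nonlinear Cox model with strongly ignorable censoring, and bound their coverage from both sides. We find the order of the smallest possible two-sided coverage error in this model, for $\alpha<1/2$ and intervals that are roughly calibrated given the covariate. The answer depends on how $\alpha$ is split between the tails.

Suppose that a bounded censoring weight and a bounded predictor have been estimated with small errors $M_1$ (in $L^1$) and $M_2$ (uniformly). The optimal large-sample error has the doubly robust order $M_1M_2$ for every fixed split but one, including one-sided and equal-tailed bands. For the exceptional split it is $M_1M_2^2$, and no roughly calibrated interval does better.

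Suppose instead that the weight and the predictor are $\beta$- and $\gamma$-Hölder on $[0,1]^d$, and that the uncensored covariates have a positive, sufficiently smooth density. Up to logarithms, the minimax error is then $n^{-(2\beta+3\gamma)/d}$ for marginal coverage and $n^{-1/2}+n^{-(2\beta+3\gamma)/(d+2\beta+2\gamma)}$ for training-conditional coverage. For every other fixed split, $2\beta+3\gamma$ drops to $2\beta+2\gamma$.

## 1. Introduction

Censoring hides the survival times of part of a sample. A band calibrated on the remaining subjects must be reweighted, and the weight has to be estimated.

Teng et al. (2021) study this problem for Cox-MLP, the Cox model with a neural network as predictor. Their algorithm T-SCI has *nearly perfect* coverage: it is close to $1-\alpha$ from below and from above. If $M_1$ is the error of the weight and $M_2$ that of the first-stage quantiles, their bound on undercoverage is at best of order $\min(M_1,M_2^{1/3})$. Doubly robust calibration later gave errors of product order (Yang et al., 2024).

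None of these guarantees exploits proportional hazards. We ask how nearly perfect coverage can be when that assumption is used in full.

T-SCI allows any two quantile levels, and its authors treat one-sided and two-sided bands as interchangeable. We show that this choice determines the rate. An error in the predictor moves both endpoints of a band, and for exactly one pair of levels the two effects on coverage cancel. We call this pair *balanced*. At $\alpha=0.05$ it excludes about the earliest $4.15\%$ and the latest $0.85\%$ of survival times.

Our contributions, for $\alpha<1/2$ and under strong ignorability, are the following.

- We prove lower bounds for all roughly calibrated interval procedures. They may randomize, use any number of stages, and choose the tail split from the data and the test point.
- We show that the balanced split attains these bounds, and so beats the doubly robust rate.
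- We show that no other fixed split attains the bounds on marginal error, and we find the optimal rates for those splits too.

| Optimal coverage error | Any fixed unbalanced split | All roughly calibrated intervals |
|---|---|---|
| Black-box estimates, $n\to\infty$ | $M_1M_2$ | $M_1M_2^2$ |
| Hölder, marginal | $n^{-\frac{2\beta+2\gamma}{d}}$ | $n^{-\frac{2\beta+3\gamma}{d}}$ |
| Hölder, training-conditional | $n^{-\frac12}+n^{-\frac{2\beta+2\gamma}{d+2\beta+2\gamma}}$ | $n^{-\frac12}+n^{-\frac{2\beta+3\gamma}{d+2\beta+2\gamma}}$ |

In the first row, $M_2$ is a small uniform error in the predictor. The other rows hold up to logarithms, and their upper bounds assume a smooth density for the uncensored covariates.

## 2. Related work

**Conformal inference with estimated weights.** Weighted conformal inference is due to Tibshirani et al. (2019). Lei and Candès (2021) and Candès et al. (2023) prove double robustness results for it. Yang et al. (2024) bound the coverage error by a product of nuisance errors plus $n^{-1/2}$; see also Qiu et al. (2023), and Farina et al. (2025) for censored data. Pournaderi (2026b) derives limit laws with estimated weights. The minimax lower bounds of Pournaderi (2026a) and Isaev et al. (2026) concern sampling error at the root-$n$ scale, which is present even when the weight is known.

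**Functional estimation.** For a mean with outcomes missing at random and a smooth enough design, the minimax rate is $n^{-1/2}+n^{-(2\beta+2\gamma)/(d+2\beta+2\gamma)}$ (Robins et al., 2009, 2017). With black-box nuisance estimates, the product rate is optimal for several functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). The unbalanced column of our table is the counterpart of these results for coverage. The other column is our main result, and we know of no earlier version of it.

We borrow the fine-scale perturbations of Robins et al. (2009) and add a second, coarser scale. Our upper bounds use their projection estimators, cellwise calibration (Lei and Wasserman, 2014), and Taylor estimators built from independent samples (Koltchinskii and Li, 2023).

**Second-order effects.** The balanced pair is classical: it gives the unbiased two-sided test for an exponential mean (see Tate and Klett, 1959). The closest idea in conformal inference is Theorem 3.1 of Lei et al. (2018). There, without covariate shift, symmetric noise makes the regression error a second-order effect. Mackey et al. (2018) and Jin et al. (2025) use the shape of the noise to beat product rates in partially linear models.

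## 3. Preliminary

Let $X$ be the covariate, $T$ the survival time and $C\in[0,\infty]$ the censoring time. We observe $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbb I\{T\le C\}$. Write $P_1$ for the law of $X$ given $\Delta=1$, and $w=dP_X/dP_1$ for the weight. Fix $\alpha\in(0,1/2)$ and $R\ge2$.

**Assumption 1 (Strong Ignorability).** $T\perp\Delta\mid X$, and $\mathbb P(\Delta=1)\ge1/R$.

**Assumption 2 (Proportional Hazard).** $S(t\mid x):=\mathbb P(T>t\mid X=x)=\exp\{-\Lambda_0(t)e^{g(x)}\}$, where $\Lambda_0$ is an unknown increasing bijection of $[0,\infty)$.

**Coverage error.** A *procedure* maps the data and an independent random seed measurably to a band $\hat C(x)=[L(x),U(x)]$, with $0\le L\le U\le\infty$. For a test point $(X',T')$, let $\mathrm{cov}=\mathbb P(T'\in\hat C(X')\mid\text{data, seed})$. The marginal and training-conditional errors are
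$$\mathrm{Err}_{\rm mar}=|\mathbb E\,\mathrm{cov}-(1-\alpha)|,\qquad \mathrm{Err}_{\rm tc}=\mathbb E|\mathrm{cov}-(1-\alpha)|.$$

**Tail splits.** A *split* is a pair $(u,v)$ with $0\le v\le\alpha$ and $u=v+1-\alpha$. Its oracle band is $\{t:v\le S(t\mid x)\le u\}$. For $\Lambda\in[0,\infty]$, the function $s(y)=\exp(-\Lambda e^y)$ satisfies
$$s'=s\log s,\qquad s''=s\log s\,(1+\log s),\tag{1}$$
and each of its derivatives is bounded uniformly in $\Lambda$ and $y$. The derivative of the oracle coverage with respect to the predictor is therefore $u\log u-v\log v$.

The split is *balanced* if this derivative is zero. Its *order* is $r=2$ if it is balanced and $r=1$ otherwise.

Exactly one split is balanced. Indeed, $u\log u-v\log v$ is negative at $v=0$, positive at $v=\alpha$, and has derivative $\log(u/v)>0$ in $v$. The equal-tailed split is unbalanced, because $(1-v)\log(1-v)-v\log v$ is strictly concave on $[0,1/2]$ and vanishes at both ends.

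**Rough calibration.** A coin toss between $[0,\infty]$ and a single point has exact marginal coverage, so a lower bound must exclude such bands. Put $\hat u=S(L(X')\mid X')$ and $\hat v=S(U(X')\mid X')$. On a class of distributions, a procedure is

- *$\eta$-calibrated* if $\mathbb E|\hat u-\hat v-(1-\alpha)|\le\eta$ throughout the class;
- *$\eta$-close to $(u,v)$* if $\mathbb E(|\hat u-u|+|\hat v-v|)\le\eta$ throughout the class.

The second property implies the first. Our lower bounds treat two cases.

**(N1)** $r=1$, and the procedure is $\eta_0$-close to a fixed unbalanced split.

**(N2)** $r=2$, and the procedure is $\eta_0$-calibrated.

Here $\eta_0$ is a small constant, so consistency is not required. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $\alpha,R,d,\beta,\gamma$, the split and the tolerance $\eta$.

## 4. Coverage Error with Black-Box Estimates

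Let $\hat w$ and $\hat g$ be fixed functions, for instance networks trained on another fold, with $1/R\le\hat w\le R$ and $|\hat g|\le R$. For $M_1,M_2\in(0,1]$, let $\mathcal B$ contain the distributions that satisfy Assumptions 1 and 2 and
$$w\le R,\qquad \int|\hat w-w|\,dP_1\le M_1,\qquad \sup|\hat g-g|\le M_2.$$

**Theorem 4.1 (Lower Bound).** *Let the covariate space be $[0,1]^d$, with $\hat w\equiv1$ and $\hat g\equiv0$. There is $\eta_0>0$ such that, for all $n$, $M_1$ and $M_2$, every procedure satisfying (N1) or (N2) on $\mathcal B$ has*
$$\sup_{\mathcal B}\mathrm{Err}_{\rm mar}\gtrsim M_1M_2^{\,r}.$$

Case (N2) allows a procedure to mix different splits in the hope of cancelling two derivatives. This fails because one fixed combination of the derivatives in (1),
$$s''+(\log2-1)s'=s\log s\,\log(2s),$$
changes sign only at $s=1/2$. Every split has $v<1/2<u$, so this combination of coverage derivatives has the same sign for all splits.

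A simple procedure attains the bound. By the *empirical time at level $s$* we mean the first time at which an empirical survival function is at most $s$. At levels $1$ and $0$ we use the times $0$ and $\infty$.

> **Algorithm 1: Binned calibration**
>
> **Input:** split $(u,v)$, functions $\hat w$ and $\hat g$, width $M_2$.
>
> 1. Keep each uncensored observation independently with probability $\hat w(X_i)/R$.
> 2. Form the bins $\{x:jM_2\le\hat g(x)<(j+1)M_2\}$, $j\in\mathbb Z$.
>
> **Output:** in each bin, the interval between the empirical times of its kept observations at levels $u$ and $v$, or $[0,\infty]$ if there are none.

**Theorem 4.2 (Upper Bound).** *On any covariate space and for any split of order $r$, Algorithm 1 satisfies*
$$\sup_{\mathcal B}\mathrm{Err}_{\rm mar}\le\sup_{\mathcal B}\mathrm{Err}_{\rm tc}\lesssim M_1M_2^{\,r}+(nM_2)^{-1/2}.$$
*It is $O(M_2+(nM_2)^{-1/2})$-close to the split on $\mathcal B$.*

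The two theorems match when $M_2$ is small and $n\to\infty$.

**Remark 1.** The distributions behind our lower bounds have a known exponential baseline and uniform $P_1$. They also satisfy $C\perp T\mid X$, and $C$ is determined by $\Delta$. Knowing the baseline or recording all censoring times therefore does not help.

## 5. Minimax Coverage Error under Smoothness

We now learn everything from the data. Let $\|\cdot\|_s$ be the Hölder norm of order $s$ on $[0,1]^d$, based on derivatives up to order $\lceil s\rceil-1$. Fix $\beta,\gamma>0$ and put $\kappa=2\beta+3\gamma$. Let $\mathcal P$ contain the distributions that satisfy Assumptions 1 and 2, for which $P_1$ has a density $f$ and
$$\|w\|_\beta\le R,\qquad\|g\|_\gamma\le R,\qquad\|f\|_\kappa\le R,\qquad f\ge1/R.$$
Define
$$a_r=\frac{2\beta+(r+1)\gamma}{d},\qquad b_r=\min\Big\{\frac12,\ \frac{2\beta+(r+1)\gamma}{d+2\beta+2\gamma}\Big\}.$$

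**Theorem 5.1 (Lower Bound).** *There is $\eta_0>0$ such that every procedure satisfying (N1) or (N2) on $\mathcal P$ has*
$$\sup_{\mathcal P}\mathrm{Err}_{\rm mar}\gtrsim n^{-a_r},\qquad\sup_{\mathcal P}\mathrm{Err}_{\rm tc}\gtrsim n^{-b_r}.$$

The matching algorithm has two stages. The first makes the band flat in the predictor, on average over the data, when the split is balanced. The second corrects the level using a heavily undersmoothed density estimate. We need three ingredients.

**Mixing weights.** Fix a small $\zeta>0$ and let $s^\circ=(u+\zeta,u-\zeta,v+\zeta,v-\zeta)$. Given $t_1\le\dots\le t_4$, take $L=t_1$ with probability $\lambda_1$ and $L=t_2$ otherwise. Take $U=t_3$ with probability $\lambda_2$ and $U=t_4$ otherwise. If $s_j=S(t_j\mid x)$, the coverage at $x$ is $\mu\cdot s$, where $\mu=(\lambda_1,1-\lambda_1,-\lambda_2,\lambda_2-1)$.

Let $\mu=\mu^0(s)+\theta\mu^1(s)$ be the vector of this form that solves
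$$\mu\cdot s=1-\alpha+\theta,\qquad\sum_j\mu_js_j\log s_j=u\log u-v\log v.\tag{2}$$
For one-sided splits we drop the second equation. If $u=1$ we set $s_1^\circ=s_2^\circ=1$ and $\lambda_1=1/2$. If $v=0$ we set $s_3^\circ=s_4^\circ=0$ and $\lambda_2=1/2$.

For $z=(z_0,\dots,z_4)$ near $z^\circ=(1,s^\circ)$, put $\Phi^i(z)=\mu^i\big((z_1,\dots,z_4)/z_0\big)$, $i=0,1$.

**Cubes and batches.** Let $N=\lceil\log^2n\rceil$. Divide $[0,1]^d$ into $K=h^{-d}\asymp n/\log^7n$ coarse cubes. Refine these into $k=\ell^{-d}$ fine cubes, where $n\le k\le n^2/\log^{14}n$.

Let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree at most $m=\lceil\kappa\rceil$ on each coarse cube. Let $\Pi_\ell$ be the same for fine cubes, with degree $mm_1$, where $m_1=\lceil\kappa/\min(\gamma,1)\rceil$. We use the same symbols for their kernels.

A *batch* consists of $N$ unused uncensored observations from each coarse cube, taken from the first half of the sample. Its size is $n'=NK$.

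**Taylor estimators.** Fix a small $\rho>0$. For a map $\Phi$ analytic near a point $z^\circ$, and vectors $V_1,\dots,V_N$, set
$$\mathcal T\Phi=\sum_{j=0}^N\frac1{j!}D^j\Phi(z^\circ)[\bar V_1-z^\circ,\dots,\bar V_j-z^\circ],$$
where $\bar V_j$ is the projection of $V_j$ onto the ball of radius $\rho$ about $z^\circ$.

> **Algorithm 2: Two-stage calibration**
>
> 1. From one batch, compute in each coarse cube the empirical times $t_1,\dots,t_4$ at the levels $s^\circ$. Write $e(x,t)=(\mathbb I\{t>t_j\})_{j\le4}$, using the times of the cube containing $x$.
> 2. From each of $N$ batches, compute
> $$V(x)=\frac1{n'}\sum_{(X,T)\in\text{batch}}\Pi_h(x,X)\,\big(1,e(X,T)\big).$$
> Use these copies to form $\hat\mu^i(x)=\mathcal T\Phi^i$, $i=0,1$.
> 3. Repeat the following $N$ times on unused data. Form $\hat\nu^i(x)=\mathcal T(\Phi^i/z_0)$ as in step 2. Average $\Pi_\ell(x,X)$ over $n'$ covariates from the second half of the sample, censored or not, to get $\hat p(x)$. From one more batch, compute
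> $$W^i=\frac1{n'}\sum_{(X,T)\in\text{batch}}\hat p(X)\,\hat\nu^i(X)\cdot e(X,T),\qquad i=0,1.$$
> 4. From the $N$ copies of $W=(W^0,W^1)$, form the Taylor estimator $\hat\theta$ of $(1-\alpha-W^0)/W^1$, centered at $(1-\alpha,1)$.
>
> **Output:** the band with mixing weights $\hat\mu^0(x)+\hat\theta\hat\mu^1(x)$, drawn using two independent uniform variables per coarse cube. If the data run out, output $[0,\infty]$.

**Theorem 5.2 (Upper Bound).** *Fix $\eta>0$ and a split of order $r$. For suitable $\zeta,\rho$ and all large $n$, Algorithm 2 is $\eta$-close to the split on $\mathcal P$. There is a constant $A$ such that:*

1. *with $k\asymp n^2/\log^{14}n$, we have $\sup_{\mathcal P}\mathrm{Err}_{\rm mar}\lesssim n^{-a_r}\log^An$;*
2. *with $k\asymp\max\{n,\ n^{2(d-(r-1)\gamma)/(d+2\beta+2\gamma)}\}$, we have $\sup_{\mathcal P}\mathrm{Err}_{\rm tc}\lesssim n^{-b_r}\log^An$.*

**Remark 2.** Up to logarithms, root-$n$ training-conditional calibration is possible exactly when $\beta+2\gamma\ge d/2$. One-sided and equal-tailed bands need $\beta+\gamma\ge d/2$. For a Lipschitz weight and predictor in dimension six, the balanced band has rate $n^{-1/2}$ and every other fixed split has rate $n^{-2/5}$.

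## 6. Conclusion

Under strong ignorability, proportional hazards buys a roughly calibrated interval exactly one extra power of the predictor error beyond double robustness. Among fixed tail splits, only the balanced one obtains it. We have not determined the logarithmic factors in Theorem 5.2, or the least smoothness of $f$ that it needs.

# Supplementary Materials

## A. Proofs

### A.1 Proof of Theorem 4.1

We use one construction for both lower bounds.

**The hard family.** Let $K$ and $J$ be $d$-th powers of integers, and put $k=KJ$. Divide $[0,1]^d$ into $K$ coarse cubes. In each, divide the concentric cube of half the side into $J$ fine cubes.

Fix smooth functions $\chi,\psi$ with compact support in $(0,1)^d$. We require $0\le\chi\le1$ with $\chi=1$ on $[1/4,3/4]^d$, and $|\psi|\le1$ with $\int\psi=0<\int\psi^2$. Let $\chi_Q$ and $\psi_j$ be their copies on the coarse cube $Q$ and the fine cube $j$, with heights unchanged.

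On $Q$, for parameters $(a,b,y)$ and signs $\xi_j$, set
$$w=1+a\psi_\xi,\qquad g=y\chi_Q+b\psi_\xi,\qquad\psi_\xi=\sum_{j\subset Q}\xi_j\psi_j.$$
Let $(X,\Delta)$ have density $1/2$ on $\{\Delta=1\}$ and $w-1/2$ on $\{\Delta=0\}$. Given $(X,\Delta)$, let $T$ be exponential with rate $e^{g(X)}$. Put $C=\infty$ if $\Delta=1$ and $C=0$ otherwise. Then Assumptions 1 and 2 hold, $f\equiv1$, and the weight is $w$.

Let $\mathcal H$ be the family of these distributions with $|a|\le\delta_w$, $|b|\le\delta_g$ and $0\le y\le\delta_0$ in every coarse cube. Put $\varepsilon=\delta_w\delta_g\delta_0^{r-1}$.

**Proposition A.1.** *There is $c_0\in(0,1/50]$ with the following property. Suppose that $\eta_0,\delta_w,\delta_g,\delta_0$ and $n/K$ are at most $c_0$, and that a procedure satisfies (N1) or (N2) on $\mathcal H$.*

*(a) If $n/\sqrt k\le c_0$, then $\sup_{\mathcal H}\mathrm{Err}_{\rm mar}\gtrsim\varepsilon$.*

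*(b) If $\varepsilon n/\sqrt k\le c_0$, then $\sup_{\mathcal H}\mathrm{Err}_{\rm tc}\gtrsim\varepsilon$.*

Theorem 4.1 follows from (a). Take $\delta_w=c_0M_1$, $\delta_g=\delta_0=c_0M_2$, and $K,J$ large, so that $\mathcal H\subset\mathcal B$.

**Proof of Proposition A.1.** Implicit constants in this proof do not depend on $c_0$.

*Step 1: two priors.* Under each prior $\pi_\pm$, the coarse cubes have independent parameters, the signs are independent and uniform, and $a=\delta_w$.

- For $r=1$, take $(b,y)=(\pm\delta_g,0)$.
- For $r=2$, take $(b,y)=(\pm\delta_g,\delta_0)$ with probability $q_1$, and $(\mp\delta_g,0)$ with probability $q_0=1-q_1$. Here $q_1/q_0=e^{\tau\delta_0}$ and $\tau=\log2-1$.

Let $H(a,b,y)$ be smooth with $H(a,b,y)=H(-a,-b,y)$. Every function of $(w,g)$ has this symmetry once it is averaged over $\xi$. Write $H_\pm$ for its prior means, and put
$$\Gamma(y)=H(\delta_w,\delta_g,y)-H(\delta_w,-\delta_g,y)=\frac12\int_{-\delta_w}^{\delta_w}\int_{-\delta_g}^{\delta_g}\partial_a\partial_bH\,db\,da.$$
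Then
$$H_+-H_-=\begin{cases}\Gamma(0),&r=1,\\[2pt] q_1\Gamma(\delta_0)-q_0\Gamma(0)=q_0\displaystyle\int_0^{\delta_0}e^{\tau y}(\Gamma'+\tau\Gamma)\,dy,&r=2.\end{cases}\tag{3}$$
In both cases,
$$|H_+-H_-|\lesssim\varepsilon\sup\big(|\partial_a\partial_bH|+|\partial_a\partial_b\partial_yH|\big).\tag{4}$$

*Step 2: the mixtures are close.* Let $\mathbb P_\pm$ be the laws of the data and seed under the two priors. Let $\mathbb P_0$ correspond to $w=1$ and $g=0$. The likelihood ratio of one observation with respect to $\mathbb P_0$ is
$$\Delta\exp\{g(X)-(e^{g(X)}-1)Y\}+(1-\Delta)\big(1+2a\psi_\xi(X)\big).\tag{5}$$

Every coarse cube has probability $1/K$ under every parameter. Condition on the coarse cube of each observation. Both mixtures are then products over cubes.

Consider a cube $Q$ holding $n_Q$ observations. Let $\mathcal L(a,b,y)$ be the product of their ratios (5), averaged over $\xi$. Since $|e^g-1|\le1/20$, each ratio, its reciprocal, and its derivatives in $(a,b,y)$ up to order three are $O(e^{Y/10})$. Put
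$$B=\prod_{X_i\in Q}A_1e^{Y_i/10}$$
for a large constant $A_1$. Leibniz's rule gives at most $(n_Q+1)^3\le8^{n_Q}$ terms. Hence $\mathcal L$, $1/\mathcal L$ and the derivatives of $\mathcal L$ up to order three are bounded by $B$. Moreover $\mathbb E_0B^3\le A_2^{n_Q}$ for a constant $A_2$. By (4), $|\mathcal L_+-\mathcal L_-|\lesssim\varepsilon B$.

If no two observations share a fine cube, the average over $\xi$ factorizes and each censored factor averages to one. Then $\mathcal L$ does not depend on $a$, and (3) gives $\mathcal L_+=\mathcal L_-$.

Under $\mathbb P_0$, two observations share a fine cube with probability at most $n_Q(n_Q-1)/J$, independently of $B$. The squared Hellinger distance in $Q$ is therefore at most
$$\mathbb E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_+}\lesssim\varepsilon^2A_2^{n_Q}\,\frac{n_Q(n_Q-1)}J.$$
Since $n_Q\sim\mathrm{Bin}(n,1/K)$ and $K\ge n$,
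$$\mathbb E[n_QA_2^{n_Q}]\lesssim n/K,\qquad\mathbb E[n_Q(n_Q-1)A_2^{n_Q}]\lesssim(n/K)^2.\tag{6}$$
Squared Hellinger distance is subadditive over products. Summing over cubes gives
$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\lesssim\varepsilon n/\sqrt k.\tag{7}$$

*Step 3: the posterior coverages differ.* Fix the data and seed, and hence the band. Put
$$\varphi_x(y)=\exp(-L(x)e^y)-\exp(-U(x)e^y),$$
so that $\mathrm{cov}=\int w(x)\varphi_x(g(x))\,dx$. Let $m_\pm$ be the posterior mean of $\mathrm{cov}$ under $\pi_\pm$. The posterior factorizes over cubes, so $m_\pm=\sum_Q\mathcal M_\pm/\mathcal L_\pm$. Here $\mathcal M(a,b,y)$ is the $\xi$-average of $\int_Qw\,\varphi_x(g)\,dx$ times the product of the ratios (5) in $Q$.

As in Step 2, $|\mathcal M_+-\mathcal M_-|\lesssim\varepsilon B/K$. Also $0\le\mathcal M_-/\mathcal L_-\le1/K$. Therefore
$$\left|\frac{\mathcal M_+}{\mathcal L_+}-\frac{\mathcal M_-}{\mathcal L_-}\right|\le\frac{|\mathcal M_+-\mathcal M_-|+|\mathcal L_+-\mathcal L_-|/K}{\mathcal L_+}\lesssim\frac{\varepsilon B^2}K.$$
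Given the cube labels, $\mathbb E_+B^2\le\mathbb E_0B^3$. By (6), the nonempty cubes together contribute $O(\varepsilon n/K)$ to $m_+-m_-$ in $L^1(\mathbb P_+)$.

In an empty cube, $\mathcal L=1$. Put $\omega=\sum_j\psi_j^2$. Since $\chi_Q=1$ wherever $\psi_\xi\ne0$,
$$\partial_a\partial_b\mathcal M=\mathbb E_\xi\int_Q\omega(x)\,\varphi_x'\big(y+b\psi_\xi(x)\big)\,dx.$$
By (3), the cube contributes
$$\varepsilon\Big(c_r\int_Q\omega(x)D_r(x)\,dx+O(c_0/K)\Big),$$
where $c_1=2$, $c_2=2q_0\in[1,2]$, $D_1(x)=\varphi_x'(0)$ and $D_2(x)=\varphi_x''(0)+\tau\varphi_x'(0)$.

The nonempty cubes have volume at most $n/K$. We conclude that
$$m_+-m_-=\varepsilon(G+\mathrm{Rem}),\qquad G=c_r\int\omega D_r,\qquad|G|\lesssim1,\qquad\mathbb E_+|\mathrm{Rem}|\lesssim c_0.\tag{8}$$

By (1), $D_r(x)=F_r(e^{-L(x)})-F_r(e^{-U(x)})$, with $F_r$ as in Lemma A.2 below. On $\mathcal H$ we have $|e^{-t}-S(t\mid x)|\le2c_0$ and $w\ge1/2$. Also $0\le\omega\le1$ and $\int\omega=2^{-d}\int\psi^2$. Lemma A.2 and (N1) or (N2) thus give
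$$|\mathbb E_+G|\ge c-O(c_0)\tag{9}$$
for a constant $c>0$.

*Step 4: conclusion.* The prior averages of the marginal coverage are $\mathbb E_\pm m_\pm$. Since $0\le m_-\le1$, (7)–(9) imply
$$|\mathbb E_+m_+-\mathbb E_-m_-|\ge|\mathbb E_+(m_+-m_-)|-\mathrm{TV}\ge\varepsilon\big(c-O(c_0)-O(n/\sqrt k)\big).$$
This proves (a) when $c_0$ is small. For (b), Jensen's inequality gives $\mathbb E_\pm|m_\pm-(1-\alpha)|\le\sup_{\mathcal H}\mathrm{Err}_{\rm tc}$. Hence
$$2\sup_{\mathcal H}\mathrm{Err}_{\rm tc}\ge\int|m_+-m_-|\,d(\mathbb P_+\wedge\mathbb P_-)\ge\varepsilon\big(\mathbb E_+|G|-O(\mathrm{TV})-\mathbb E_+|\mathrm{Rem}|\big).\tag{10}$$
The right side is at least $\varepsilon(c-O(c_0))$. ∎

**Technical Lemma.**

**Lemma A.2.** *Let $F_1(s)=s\log s$, $F_2(s)=s\log s\log(2s)$ and $F_3(s)=\sin2\pi s$. There are $c,A>0$ such that, for $0\le v'\le u'\le1$ and $j=2,3$,*
$$F_j(u')-F_j(v')\le-c+A|u'-v'-(1-\alpha)|.$$
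*For an unbalanced split $(u,v)$, there are $c,A>0$ and a fixed sign such that*
$$\pm\big(F_1(u')-F_1(v')\big)\le-c+A(|u'-u|+|v'-v|).$$

**Proof.** The functions $F_2$ and $F_3$ vanish at $0$ and $1$, are positive on $(0,1/2)$, and are negative on $(1/2,1)$. On the segment $u'-v'=1-\alpha$ we have $v'<1/2<u'$ and $(u',v')\ne(1,0)$. The left side is therefore negative on this compact segment, and at most $-c$ on a neighborhood of it. Outside the neighborhood, a large $A$ suffices. The second claim follows in the same way from $F_1(u)\ne F_1(v)$. ∎

### A.2 Proof of Theorem 4.2

The kept covariates have law $\tilde P\propto\hat wP_1$, and $dP_X/d\tilde P\le R^3$. By Assumption 1, a kept time in bin $B$ has survival function $S_B(t)=\tilde{\mathbb E}[S(t\mid X)\mid B]$. Define $t_u,t_v$ by $S_B(t_u)=u$ and $S_B(t_v)=v$. For $x\in B$ put $c(x)=S(t_u\mid x)-S(t_v\mid x)$.

*Population error.* The predictor varies by at most $3M_2$ on $B$. Let $\bar g=\tilde{\mathbb E}[g(X)\mid B]$ and $\bar S(t)=\exp(-\Lambda_0(t)e^{\bar g})$. By (1), uniformly in $t$,
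$$S(t\mid x)=\bar S(t)+\bar S(t)\log\bar S(t)\,(g(x)-\bar g)+O(M_2^2).$$
Averaging over $B$ gives $S_B=\bar S+O(M_2^2)$. Since $s\log s$ is $\frac12$-Hölder on $[0,1]$, we may replace $\bar S$ by $S_B$ in the display. Hence
$$c(x)-(1-\alpha)=(u\log u-v\log v)(g(x)-\bar g)+O(M_2^2)=O(M_2^{\,r}).$$
By construction, $\int\hat w\,\{c-(1-\alpha)\}\,dP_1=0$. It follows that
$$\int c\,dP_X-(1-\alpha)=\int(w-\hat w)\{c-(1-\alpha)\}\,dP_1=O(M_1M_2^{\,r}).$$

*Sampling error.* The number $n_B$ of kept points in $B$ is binomial, with success probability at least $R^{-3}\tilde P(B)$. Let $\hat t_u$ be the lower endpoint returned in $B$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality gives
$$\mathbb E|S_B(\hat t_u)-u|\lesssim\mathbb E(n_B+1)^{-1/2}\lesssim(n\tilde P(B))^{-1/2}.$$
The sign of $S(\hat t_u\mid x)-S(t_u\mid x)$ is constant on $B$. There are $O(1/M_2)$ bins, so
$$\mathbb E|S(\hat t_u\mid X')-S(t_u\mid X')|\lesssim\sum_B\sqrt{\tilde P(B)/n}\lesssim(nM_2)^{-1/2}.$$
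The same holds at $v$, which proves the error bound. Closeness follows because $S(t_u\mid x)=u+O(M_2)$ and $S(t_v\mid x)=v+O(M_2)$. ∎

### A.3 Proof of Theorem 5.1

In Proposition A.1 take $K\asymp n$ with $n/K\le c_0$, and
$$\delta_w=c'k^{-\beta/d},\qquad\delta_g=c'k^{-\gamma/d},\qquad\delta_0=c'K^{-\gamma/d}.$$
The bumps at each scale have disjoint supports. Thus $\|w-1\|_\beta+\|g\|_\gamma\lesssim c'$, and $\mathcal H\subset\mathcal P$ for a small constant $c'$. Moreover
$$\varepsilon\asymp k^{-(\beta+\gamma)/d}\,n^{-(r-1)\gamma/d}.$$

Taking $k\asymp n^2$ with $n/\sqrt k\le c_0$ gives the marginal bound by part (a).

If $\beta+r\gamma<d/2$, take $k\asymp n^{2(d-(r-1)\gamma)/(d+2\beta+2\gamma)}$. The exponent exceeds one, so this choice is possible. Then $\varepsilon\asymp\sqrt k/n\asymp n^{-b_r}$, and part (b) applies once $c'$ is small.

If $\beta+r\gamma\ge d/2$, then $b_r=1/2$. Take $w=f=1$, $g=0$, censoring as in Section A.1, and the two baseline survival functions
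$$S_\pm(t)=e^{-t}\pm\delta\sin(2\pi e^{-t}),\qquad\delta=c'/\sqrt n.$$
Their densities relative to the exponential law are $1\pm2\pi\delta\cos(2\pi e^{-t})$. The two samples are therefore at total variation distance $O(c')$. The two coverages of a given band differ by $2\delta G$, where
$$G=\int\{F_3(e^{-L(x)})-F_3(e^{-U(x)})\}\,dx.$$
Lemma A.2 gives $\mathbb E_+G\le-c+O(\eta_0+\delta)$. The argument of (10) yields $\sup_{\mathcal P}\mathrm{Err}_{\rm tc}\gtrsim\delta$. ∎

### A.4 Proof of Theorem 5.2

Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over $\mathcal P$ and $x$. The kernels satisfy $|\Pi_h(x,x')|\lesssim K$ and $|\Pi_\ell(x,x')|\lesssim k$, and vanish unless $x,x'$ lie in the same cube. Both projections are thus bounded in the supremum norm. They approximate an $s$-Hölder function, $s\le\kappa$, to within $O(h^s)$ and $O(\ell^s)$. Put
$$p=wf,\qquad\mathsf b=\ell^{\beta+\gamma}h^{(r-1)\gamma}+h^\kappa,\qquad\sigma^2=kN/n'^2.$$
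The range of $k$ ensures that $1/K\lesssim\sigma^2\lesssim1/\log^2n$.

Choose $\zeta<\eta/6$ as in Lemma A.3 below. Then choose $\rho<\eta/6$ so small that Lemma A.4 applies to all the Taylor estimators, and that its part (a) keeps the output probabilities $\lambda_1,\lambda_2$ in $[0,1]$. Taylor estimators preserve the affine relations among the coordinates of $\mu$, so the output is well defined.

*Step 1: conditioning.* The algorithm needs $O(\log^6n)$ uncensored points in each coarse cube, and the expected supply is $\gtrsim\log^7n$. It also needs $Nn'=o(n)$ points of the second half. By Chernoff's bound, the data run out with negligible probability.

Condition on the cube labels and censoring indicators of the first half, assuming that the supply suffices. The uncensored points are then independent. In cube $Q$ their covariate density is $K\tilde f$, where $\tilde f$ is $f$ divided by its average over $Q$. Note that $\tilde f=1+O(h^{\min(\gamma,1)})$.

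Let $s(x)=(S(t_j\mid x))_{j\le4}$. By the DKW inequality and the uniform continuity of $g$, we have $\sup_x|s(x)-s^\circ|\le\rho/4$ except with negligible probability. Condition also on the first batch, assuming this bound. All expectations below are conditional.

The output now satisfies $|\hat u-u|+|\hat v-v|\le2(\zeta+\rho)$. This proves that the algorithm is $\eta$-close.

*Step 2: the first stage.* The mean of $V(x)$ is $z(x)=\Pi_h[\tilde f\,(1,s)](x)$. On each coarse cube, $s$ has bounded $\gamma$-Hölder norm, by the derivative bounds following (1). Therefore
$$z_0=\tilde f+O(h^\kappa),\qquad\tilde s:=(z_1,\dots,z_4)/z_0=s+O(h^\gamma).\tag{11}$$
In particular, $|z(x)-z^\circ|\le\rho/2$ for large $n$.

The vector $V(x)$ is an average of $N$ bounded independent terms. By Hoeffding's inequality and Lemma A.4(b), up to negligible errors,
$$\mathbb E\hat\mu^i(x)=\mu^i(\tilde s(x)),\qquad\mathbb E\hat\nu^i(x)=\mu^i(\tilde s(x))/z_0(x).\tag{12}$$
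Define $c^i(x)=\mu^i(\tilde s(x))\cdot s(x)$ and $I^i=\int p\,c^i$. By (2) and (11),
$$I^0=1-\alpha+O(h^\gamma),\qquad I^1=1+O(h^\gamma).$$

*Step 3: the mean of $W$.* Given $\hat p$ and $\hat\nu^i$, the mean of $W^i$ is $\int\hat p\,F^i$, where $F^i=\tilde f\,\hat\nu^i\cdot s$ is bounded. By (11) and (12), $\mathbb EF^i=c^i+O(h^\kappa)$. The estimate $\hat p$ is independent of $F^i$ and has mean $\Pi_\ell p$. Hence
$$\mathbb EW^i=I^i-\int(p-\Pi_\ell p)\,c^i+O(h^\kappa).$$
The function $p-\Pi_\ell p$ is $O(\ell^\beta)$ and orthogonal to the range of $\Pi_\ell$. Lemma A.5 now gives
$$\mathbb EW^i=I^i+O(\mathsf b).\tag{13}$$

*Step 4: the fluctuation of $W$.* Each fine cube contains on average at most $R^2$ of the covariates that define $\hat p$. Except with negligible probability, none contains more than $N$. In that case $\sup|\hat p|\lesssim kN/n'$. Also $\int|\hat p|\lesssim1$ always. We split $W^i-\mathbb EW^i$ into three parts.

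- Given such a $\hat p$, and $\hat\nu^i$, the difference $W^i-\int\hat pF^i$ is a sum of independent centered terms of size $O(\sigma^2)$. Its variance is $\lesssim\int\hat p^2/n'\lesssim\sigma^2$.
- Given $\hat\nu^i$, the term $\int(\hat p-\Pi_\ell p)F^i$ is a centered average of $n'$ independent values of the bounded function $\Pi_\ell F^i$.
- The term $\int(\Pi_\ell p)(F^i-\mathbb EF^i)$ is a sum over coarse cubes of $K$ independent centered terms of size $O(1/K)$.

We always have $|W|\lesssim k$. Bernstein's and Hoeffding's inequalities therefore give $\mathbb E|W-\mathbb EW|\lesssim\sigma$, and show that $\mathbb P(|W-(1-\alpha,1)|>\rho)$ is negligible.

Put $\theta^*=(1-\alpha-I^0)/I^1$. By (13) and Lemma A.4,
$$|\mathbb E\hat\theta-\theta^*|\lesssim\mathsf b,\qquad\mathbb E|\hat\theta-\theta^*|\lesssim\mathsf b+\sigma.\tag{14}$$

*Step 5: coverage.* Let $\hat I^i=\int p\,\hat\mu^i\cdot s$. Given the data, the mean of $\mathrm{cov}$ is $\hat I^0+\hat\theta\hat I^1$. The pair $(\hat I^0,\hat I^1)$ is independent of $\hat\theta$, and by (12) its mean is $(I^0,I^1)$ up to a negligible error. Since $I^0+\theta^*I^1=1-\alpha$, (14) gives
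$$\mathrm{Err}_{\rm mar}\lesssim\mathsf b.$$
Each $\hat I^i$ is a sum of $K$ independent terms of size $O(1/K)$. Given the data, so is $\mathrm{cov}$. These fluctuations add $O(K^{-1/2})$, and therefore
$$\mathrm{Err}_{\rm tc}\lesssim\mathsf b+\sigma.$$
Up to logarithms, $\mathsf b$ is $k^{-(\beta+\gamma)/d}n^{-(r-1)\gamma/d}+n^{-\kappa/d}$, and $\sigma$ is $\sqrt k/n$. Since $\kappa/d\ge a_r\ge b_r$, the two choices of $k$ give the stated rates. ∎

**Technical Lemmas.**

**Lemma A.3.** *For small $\zeta$, the maps $\mu^0,\mu^1$ are analytic near $s^\circ$. At $s=s^\circ$ and $\theta=0$, we have $\lambda_1,\lambda_2\in(1/4,3/4)$.*

**Proof.** In the one-sided case, the free coefficient in (2) is $\pm2\zeta\ne0$ and the solution is $1/2$. Otherwise, let $E(s)=(s,s\log s)$. At $(s^\circ,0)$, system (2) divided by $2\zeta$ reads
$$(\lambda_1-\tfrac12)\{E'(u)+O(\zeta)\}-(\lambda_2-\tfrac12)\{E'(v)+O(\zeta)\}=O(\zeta).$$
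The vectors $E'(u)$ and $E'(v)$ are linearly independent because $u\neq v$. The system is therefore invertible, and $\lambda_j=1/2+O(\zeta)$. Cramer's rule gives analyticity. ∎

**Lemma A.4.** *Let $\Phi$ be analytic near $z^\circ$, and let $\rho$ be small enough. Let $V_1,\dots,V_N$ be i.i.d. with mean $z$, where $|z-z^\circ|\le\rho$. With constants independent of $\rho$ and $N$:*

*(a) $|\mathcal T\Phi-\Phi(z^\circ)|\lesssim\rho$;*

*(b) $|\mathbb E\mathcal T\Phi-\Phi(z)|\lesssim2^{-N}+\mathbb E|V_1-\bar V_1|$;*

*(c) $\mathbb E|\mathcal T\Phi-\Phi(z)|\lesssim2^{-N}+\mathbb E|V_1-z|$.*

**Proof.** For some $\rho_0>0$, the multilinear maps $D^j\Phi(z^\circ)/j!$ have norm $O(\rho_0^{-j})$, and the Taylor series converges to $\Phi$ within distance $\rho_0/2$ of $z^\circ$. Take $\rho\le\rho_0/2$. Summing a geometric series gives (a).

By independence, $\mathbb E\mathcal T\Phi$ is the Taylor polynomial evaluated at $\mathbb E\bar V_1$, which is $\Phi(\mathbb E\bar V_1)+O(2^{-N})$. Since $\Phi$ is Lipschitz on the ball, (b) follows.

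For (c), replace the arguments $\bar V_i$ by $z$ one at a time. As $|\bar V_i-z|\le|V_i-z|$, the $j$-th term changes by $O(j2^{-j}\,\mathbb E|V_1-z|)$ in $L^1$. Summing over $j$ gives (c). ∎

The last lemma is the only place in this proof where balance is used.

**Lemma A.5.** *On each fine cube, $c^i$ is within $O(\ell^\gamma h^{(r-1)\gamma}+h^\kappa)$ of a polynomial of degree at most $mm_1$.*

**Proof.** Write $c^i(x)=\Psi(z(x),g(x))$, where
$$\Psi(z,y)=\sum_j\Phi^i_j(z)\exp(-\Lambda_0(t_j)e^y).$$
For $|z-z^\circ|\le\rho$, each derivative of $\Psi$ is bounded uniformly in $y$ and the $t_j$. By (1),
$$\partial_y\Psi(z(x),g(x))=\sum_j\mu^i_j(\tilde s)\,s_j\log s_j.$$
If the split is balanced, (2) gives $\sum_j\mu^i_j(\tilde s)\,\tilde s_j\log\tilde s_j=0$ for both $i=0$ and $i=1$. The $s_j$ are then bounded away from zero, so by (11) the derivative is $O(h^\gamma)$. For either order, it is thus $O(h^{(r-1)\gamma})$.

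Let $q$ be the Taylor polynomial of $g$ at the center $x_0$ of the fine cube, so that $|g-q|\lesssim\ell^\gamma$ there. Since $\ell\le h$,
$$c^i(x)=\Psi(z(x),q(x))+O(\ell^\gamma h^{(r-1)\gamma}).$$
On this cube, $z$ and $q$ are polynomials of degree at most $m$. By (11) and the smoothness of $f$ and $g$, they vary by $O(h^{\min(\gamma,1)})$. Expand $\Psi$ to degree $m_1$ about $(z(x_0),q(x_0))$. The result is a polynomial in $x$ of degree at most $mm_1$, and the remainder is $O(h^\kappa)$. ∎

## B. Supplementary Notes

### B.1 The Role of Proportional Hazards

Without Assumption 2 the gain disappears. In Section A.1, replace the Cox family by $S(t\mid x)=e^{-t}+g(x)\sin(2\pi e^{-t})$, and use the priors for $r=1$. The likelihood ratios, their reciprocals and their derivatives are now bounded, so (7) and (8) still hold. The function $D_1(x)$ becomes $F_3(e^{-L(x)})-F_3(e^{-U(x)})$. Lemma A.2 then gives (9) for every $\eta_0$-calibrated procedure. On this family, all such intervals obey the lower bounds with $r=1$.

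### B.2 The Length of the Balanced Band

The variable $\log\Lambda_0(T)+g(X)$ has a unimodal density, which equals $-s\log s$ at the point with survival probability $s$. The balanced oracle band is therefore the shortest one on the scale $\log\Lambda_0(t)$. For Weibull baselines this is the scale of log time. On the original time scale the band can be longer. For a unit exponential and $\alpha=0.05$, its length is about $4.72$, against $3.66$ for equal tails.
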